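# IID Prophet Inequality with Random Horizon and $k$ Selections: The Tight Ratio under Increasing Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler inspects nonnegative *iid* values one at a time, until an independent random horizon of known distribution ends the game. With one selection, the tight ratio against the prophet is $1/2$ for horizons with increasing hazard rate (Alijani et al.). Giambartolomei, Mallmann-Trenn and Saona showed that it is still $1/2$ on the much larger $\mathcal G$ class of reliability theory. In both cases a single threshold suffices.

We ask which of these facts survive when the gambler may keep $k$ values before the horizon and the prophet keeps the $k$ largest. For every $k$ we determine the tight ratio for horizons with increasing hazard rate, and more generally with increasing hazard rate average. It is given by an explicit recursion, its first values are approximately $0.500,\ 0.616,\ 0.659,\ 0.681$, and geometric horizons of large mean approach the worst case. As $k\to\infty$ the ratio converges to Kertz's constant $0.745\ldots$, which is the tight ratio for one selection and a deterministic horizon.

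The other two facts fail. For every $k\ge2$, single thresholds fall short of the tight ratio: their best guarantee is $1-(k/(k+1))^k$. For all large $k$ the $\mathcal G$ class is strictly harder, since it contains a horizon on which no algorithm guarantees $0.73$.

## 1 Introduction

A prophet inequality compares an online decision maker, the gambler, with a prophet who sees all the values in advance. An algorithm is *$c$-competitive*, or a *$1/c$-approximation*, if its expected reward is at least $c$ times the prophet's on every instance under consideration. An instance is *$c$-hard* if no algorithm obtains more than this fraction on it. A ratio is *tight* for a class of instances if it is the best constant that can be guaranteed on the class.

When the number of values is known, allowing many selections makes the gambler almost as good as the prophet. When it is random, the gambler does not know how fast to spend the selections, and this difficulty persists however many there are. We compute its worst-case cost for horizons with increasing hazard rate.

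### 1.1 Prophet inequality models

**IID Prophet Inequality.** The gambler keeps one of a known number of *iid* values. By Hill and Kertz [10], Kertz [15] and Correa et al. [7], the tight ratio is $1/\beta\approx0.745$, where $\beta\approx1.341$ is the unique solution of
$$\int_0^1\frac{dy}{\beta-1+y(1-\log y)}=1. \tag{1.1}$$

**IID Prophet Inequality with Random Horizon (RH).** The number of values is an integrable random variable $H\ge1$, the *horizon*, independent of the values. The gambler knows the distributions of the values and of $H$, but learns that a value was the last only after deciding on it.

**Random Horizon with $k$ selections ($k$-RH).** In the same setting, the gambler irrevocably accepts at most $k$ values and earns their sum. The prophet earns $M_H^{(k)}$, the sum of the $\min(k,H)$ largest among $X_1,\dots,X_H$. This is the welfare problem of a seller with $k$ identical items and a market of uncertain size, a setting that goes back to Hajiaghayi, Kleinberg and Sandholm [9].

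### 1.2 Previous bounds with random horizon

No constant ratio holds for all horizons, even for $k=1$ [1], so one restricts the horizon to a class. Write $\overline F(h)=\mathbb P(H>h)$ and $\mu=\mathbb EH$.

**Definition 1.1.** A horizon $H$ is:

- *IHR* (increasing hazard rate) if $\mathbb P(H=h\mid H\ge h)$ is nondecreasing where it is defined;
- *IHRA* (increasing hazard rate average) if $\overline F(h)^{1/h}$ is nonincreasing in $h\ge1$;
- *NBUE* (new better than used in expectation) if $\mathbb E(H-h)^+\le\mu\overline F(h)$ for all integers $h\ge0$;
- in the *$\mathcal G$ class* [17] if $\mathbb Et^H\le\mathbb Et^G$ for all $t\in(0,1)$, where $G$ is geometric on $\{1,2,\dots\}$ with mean $\mu$.

The inclusions $\mathrm{IHR}\subset\mathrm{IHRA}\subset\mathrm{NBUE}\subset\mathcal G$ are standard, and we recall their proofs in Appendix A. Geometric horizons belong to all four classes.

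For $k=1$, Alijani et al. [1] gave a single-threshold $(2-1/\mu)$-approximation on the IHR class and proved it tight for geometric horizons. Giambartolomei, Mallmann-Trenn and Saona [8] extended this guarantee to the $\mathcal G$ class. With one selection, therefore, all four classes have tight ratio $1/2$, and more thresholds do not improve it.

For $k\ge2$ we know of no earlier tight ratio for $k$-RH on any of these classes. The multiple-item results of [1] give each item its own independent horizon, whereas here a single horizon ends the game.

### 1.3 Our contributions

We contribute to the study of $k$-RH by:

- determining, for every $k$, the tight ratio on the IHR and IHRA classes;
- identifying its limit as Kertz's constant;
- determining the tight single-threshold ratio on these classes, which is smaller for every $k\ge2$;
- showing that the NBUE and $\mathcal G$ classes are strictly harder for large $k$.

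**Definition 1.2.** For $k\ge1$, let $\beta_k>1$ be the unique number for which the recursion
$$y_0=0,\qquad y_{j+1}=\frac{(k+1)\,y_j^{k/(k+1)}+\beta_k-1}{k}\qquad(0\le j<k) \tag{1.2}$$
ends at $y_k=1$.

For example, $\beta_1=2$, and $\beta_2=1+2s^3$, where $s$ is the positive root of $2s^3+3s^2=2$.

A *stock-based algorithm* is specified by quantiles $1\ge q_1\ge\dots\ge q_k\ge0$. Its $l$-th selection is the first value after the previous selection that lies in the top $q_l$ fraction of the value distribution, with ties broken at random. In pricing terms, the price changes only after a sale and never falls.

**Theorem 1.1.** *Let $k\ge1$.*

1. *For every IHRA horizon $H$ there is a stock-based algorithm that is a $\beta_k$-approximation for every nonnegative integrable value distribution. Its quantiles depend only on $k$ and the distribution of $H$.*
2. *For every $\varepsilon>0$ there is a $(1/\beta_k+\varepsilon)$-hard instance with a geometric horizon.*

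*Hence $1/\beta_k$ is the tight ratio for $k$-RH on both the IHR and the IHRA class.*

The constant is uniform in the mean of the horizon, so for $k=1$ it reads $2$ rather than $2-1/\mu$.

The map in (1.2) also appears in [10]. There, $k+1$ iterations of it define the optimal constant for one selection out of exactly $k+1$ values. Our problem requires $k$ iterations, and the difference vanishes in the limit.

**Theorem 1.2.** *For every $k\ge1$ we have $|\beta_k-\beta|\le12/k$, with $\beta$ as in (1.1).*

A *single-threshold algorithm* is a stock-based algorithm with $q_1=\dots=q_k$. The common quantile may depend on the instance and may be drawn at random before the game.

**Theorem 1.3.** *Let $c_k=1-(k/(k+1))^k$. For every NBUE horizon, the single quantile $\min(1,k/\mu)$ is $c_k$-competitive. Single-threshold algorithms cannot guarantee a larger constant on the class of geometric horizons. Moreover, $c_k<1/\beta_k$ for every $k\ge2$.*

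The two constants compare as follows, rounded to three decimals.

| $k$ | 1 | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| all algorithms, $1/\beta_k$ | 0.500 | 0.616 | 0.659 | 0.681 | 0.694 | 0.745 |
| single threshold, $c_k$ | 0.500 | 0.556 | 0.578 | 0.590 | 0.598 | 0.632 |

In view of [8], one might expect Theorem 1.1 to extend to the $\mathcal G$ class for every $k$. It does not.

**Theorem 1.4.** *For every $k\ge10^6$ there is a $0.73$-hard instance of $k$-RH whose horizon is NBUE, and hence in the $\mathcal G$ class.*

For these $k$, Theorem 1.2 gives $1/\beta_k>0.74$. We have not tried to optimise the bound $10^6$.

### 1.4 Our techniques

**A moving geometric comparison.** The arguments in [1, 8] compare $H$ with the geometric horizon of the same mean, in the convex or the generating function order. Every NBUE horizon satisfies both comparisons, so by Theorem 1.4 they cannot suffice for Theorem 1.1. We instead choose a different geometric horizon for each quantile of the values.

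An IHRA survival function crosses each geometric one at most once. We show that a sequence comparing the gambler's selection times with the prophet's also changes sign at most once. We then choose the geometric mean so that the two sign changes coincide.

**A fixed point for the quantiles.** This comparison reduces competitiveness to at most $k+1$ scalar inequalities, one for each gap between consecutive quantiles. The recursion (1.2) ensures that at least one of them holds for any choice of quantiles. Brouwer's theorem gives a choice for which they hold at every nonempty gap.

**Hard instances.** The same recursion defines a distribution with $k+1$ atoms on which the ratio approaches $1/\beta_k$. For Theorem 1.4 we replace the tail of a geometric horizon by a single atom near its conditional mean. Informally, this helps the prophet, but comes too late to help a gambler who has already spent the selections.

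### 1.5 Related work

With a deterministic horizon and $k$ selections, a single threshold already achieves $1-e^{-k}k^k/k!$ [21], which tends to $1$. Optimal algorithms for that model are studied by Jiang, Ma and Zhang [13], by Brustle, Perez-Salazar and Verdugo [6], and by Kong and Murthy [18]. Comparing gambler and prophet one quantile at a time, as we do, is a standard method [7, 13]. Thresholds that depend only on the remaining stock are analysed for non-identical arrivals by Jiang [12] and by Huang [11], who also obtains prices from a fixed point.

Aouad and Ma [2] and Bai et al. [3] treat allocation problems with a random horizon of known distribution. Their guarantees in that setting are relative to the optimal online policy. The upper bound on the gambler in our proof of Theorem 1.4 uses a survival-weighted fluid relaxation of the kind they study. Balseiro, Kroer and Kumar [4] compete with the hindsight optimum when the horizon is chosen adversarially from a window. Kim and Perchet [16] study one selection with discounted rewards, where the prophet is discounted too and the benchmark differs from ours.

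The single-crossing property of IHRA distributions is classical in reliability theory [5]. The fixed-point map in Section 3.2 is Nash's [19].

### 1.6 Organisation of the paper

Section 2 sets up the model and treats Theorem 1.2. Section 3 proves the first part of Theorem 1.1. Section 4 contains its second part and Theorem 1.4. Section 5 concerns Theorem 1.3. Proofs that are only outlined in the main text are given in full in the Supplementary materials.

## 2 Preliminaries

### 2.1 Notation

We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $S(t)=\mathbb P(H\ge t)$. For real $n\ge0$, let $G_n$ be the geometric horizon of mean $n+1$. Thus $\mathbb P(G_n\ge t)=\delta_n^{t-1}$, where $\delta_n=n/(n+1)$ and $0^0=1$.

The number $k$ is fixed throughout. For $v,\eta\ge0$ put
$$\psi(v)=\sum_{j=1}^k\Big(\frac v{1+v}\Big)^j=v\left[1-\Big(\frac v{1+v}\Big)^k\right],\qquad \Psi(\eta)=\sup_{v\ge0}\,[\psi(v)-\eta v].$$
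We have $\Psi(0)=k$. The function $\Psi$ is finite, nonincreasing, convex and lower semicontinuous, so it is continuous on $[0,\infty)$.

### 2.2 Probabilistic model

Write $X_t=Q(U_t)$, where $Q$ is nonincreasing and the $U_t$ are *iid* uniform on $(0,1)$. By breaking ties at random, the gambler may be assumed to observe $U_t$. The value $X_t$ lies in the top $u$ fraction when $U_t\le u$.

While the game is running, the gambler knows nothing about the realised horizon except that it has not yet occurred. An algorithm can therefore be run on the whole infinite sequence. It consists of decisions $\chi_t\in\{0,1\}$, determined by $U_1,\dots,U_t$ and an independent random seed, with $\sum_t\chi_t\le k$. Its expected reward is
$$\mathbb E\sum_{t\le H}\chi_tX_t=\sum_{t\ge1}S(t)\,\mathbb E(\chi_tX_t). \tag{2.1}$$
This is the discounted formulation of [20, 8], with $k$ selections.

For $u\in[0,1]$ define
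$$A(u)=\mathbb E\sum_{t\le H}\chi_t\mathbf 1_{\{U_t\le u\}},\qquad \varphi_H(u)=\mathbb E\Big[k\wedge\sum_{t\le H}\mathbf 1_{\{U_t\le u\}}\Big].$$
These are the expected numbers of top-$u$ values kept by the gambler and by the prophet. For $u>0$, let $B_u$ be the $k$-th index $t$ with $U_t\le u$.

**Lemma 2.1.** *The expected rewards of the algorithm and of the prophet are*
$$\int_0^\infty A(\mathbb P(X>x))\,dx\qquad\text{and}\qquad\int_0^\infty\varphi_H(\mathbb P(X>x))\,dx.$$
*In particular, if $bA\ge\varphi_H$ on $(0,1]$, the algorithm is a $b$-approximation for every value distribution. Moreover, $\varphi_H(u)=u\,\mathbb E(B_u\wedge H)$, and*
$$\varphi_{G_n}(u)=(n+1)u\left[1-\Big(\frac{nu}{1+nu}\Big)^k\right]\le u+\psi(nu). \tag{2.2}$$
*For $n>0$ the equality reads $\varphi_{G_n}(u)=(1+1/n)\psi(nu)$.*

*Proof.* A sum of nonnegative values is the integral over $x$ of the number of them that exceed $x$. Up to a null set, $\{X_t>x\}=\{U_t\le\mathbb P(X>x)\}$. This gives the two integrals.

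The count defining $\varphi_H(u)$ equals $\sum_t\mathbf 1_{\{t\le B_u\wedge H\}}\mathbf 1_{\{U_t\le u\}}$, and the two indicators in each term are independent. Hence $\varphi_H(u)=u\,\mathbb E(B_u\wedge H)$.

Finally, $\mathbb E(B_u\wedge G_n)=(n+1)(1-\mathbb E\delta_n^{B_u})$. Since $B_u$ is a sum of $k$ independent geometric variables with success probability $u$, we have $\mathbb E\delta_n^{B_u}=(nu/(1+nu))^k$. ∎

### 2.3 The constants

Replace $\beta_k$ in (1.2) by a parameter $b\ge1$. Then $y_k$ is continuous and strictly increasing in $b$, vanishes at $b=1$, and is unbounded. So $\beta_k$ is well defined. The map in (1.2) is strictly increasing and $y_1>0$, which gives
$$0=y_0<y_1<\dots<y_k=1.$$
Let $g_k(y)=(k+1)y^{k/(k+1)}-ky$. This function increases from $0$ to $1$ on $[0,1]$, and (1.2) becomes
$$k(y_{j+1}-y_j)=\beta_k-1+g_k(y_j). \tag{2.3}$$
Summing over $j$ shows that $\beta_k\le2$.

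**Lemma 2.2.** *For $y\in[0,1]$ we have $\Psi(1-g_k(y))\le ky$.*

*Proof.* Let $v\ge0$ and $s=v/(1+v)$. The AM–GM inequality gives $(k+1)sy^{k/(k+1)}\le s^{k+1}+ky$. Equivalently, $s\,(g_k(y)-s^k)\le ky(1-s)$. Therefore
$$\psi(v)-(1-g_k(y))v=\frac{s}{1-s}\,\big(g_k(y)-s^k\big)\le ky.\qquad∎$$

*Idea of the proof of Theorem 1.2.* The functions $g_k$ converge uniformly to $y(1-\log y)$. Thus (2.3) approximates the equation $y'=\beta_k-1+y(1-\log y)$ with step $1/k$, and (1.1) is the condition for its solution to travel from $0$ to $1$ in unit time. The error bounds are in Appendix A.

## 3 A $\beta_k$-approximation on the IHRA class

### 3.1 Comparison with a geometric horizon

The next lemma is the only place where the IHRA hypothesis is used.

**Lemma 3.1.** *Let $H$ be IHRA, $b\ge1$, $u\in(0,1]$ and $0\le i\le k$. Let $\tau$ be independent of $H$, and distributed as a sum of $i$ independent geometric variables on $\{1,2,\dots\}$ with success probabilities in $[u,1]$. Then*
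$$\varphi_H(u)-b\,u\,\mathbb E(\tau\wedge H)\le\Psi\big(b\,\mathbb P(\tau>H)\big).$$

*Proof.* If $\mathbb P(\tau>H)=0$, the right-hand side is $k$ and the claim is immediate. Assume that $\mathbb P(\tau>H)>0$, so that $i\ge1$.

Let $f(t)=\mathbb P(\tau=t)$. Its support is either $\{i\}$ or $\{i,i+1,\dots\}$. Convolution preserves log-concavity of probability mass functions supported on integer intervals [14], so $f$ is log-concave. For real $n\ge0$ and integers $t\ge1$, define
$$D_n(t)=b\,\big[\mathbb P(\tau\ge t)+nf(t)\big]-\mathbb P(B_u\ge t).$$

**Step 1: $D_n$ changes sign at most once.** Let $q\ge u$. The first index with $U_t\le u$ equals the first index with $U_t\le q$ plus a nonnegative delay. The delay is independent of the latter index, because it depends only on the uniform variable observed at that index and on the subsequent ones.

Apply this to $i$ of the $k$ geometric summands of $B_u$. It shows that $B_u$ has the distribution of $\tau+\xi$, where $\xi\ge0$ is integer-valued and independent of $\tau$. Hence
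$$\mathbb P(B_u\ge t)=\mathbb P(\tau\ge t)+\sum_{s\ge1}f(t-s)\,\mathbb P(\xi\ge s).$$
On the support of $f$ it follows that $D_n(t)=bf(t)(n-\ell_t)$, where
$$\ell_t=\frac1b\sum_{s\ge1}\mathbb P(\xi\ge s)\frac{f(t-s)}{f(t)}-\Big(1-\frac1b\Big)\sum_{s\ge0}\frac{f(t+s)}{f(t)}.$$
By log-concavity, $f(t-s)/f(t)$ is nondecreasing in $t$ and $f(t+s)/f(t)$ is nonincreasing. So $\ell_t$ is nondecreasing on the support.

Below the support we have $D_n(t)\ge b-1\ge0$, and we set $\ell_t=-\infty$. Above the support we have $D_n(t)\le0$, and we set $\ell_t=+\infty$. Then $(\ell_t)_{t\ge1}$ is nondecreasing, does not depend on $n$, and satisfies
$$D_n(t)\ge0\ \text{ if } n\ge\ell_t,\qquad D_n(t)\le0\ \text{ if } n\le\ell_t. \tag{3.1}$$

**Step 2: matching the sign changes.** For $t\ge2$, define $a_t\in[0,\infty]$ by $a_t/(1+a_t)=S(t)^{1/(t-1)}$, with $a_t=\infty$ when $S(t)=1$. Since $S(t)=\overline F(t-1)$ and $H$ is IHRA, $(a_t)$ is nonincreasing. Also
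$$S(t)\ge\delta_n^{t-1}\ \text{ if } n\le a_t,\qquad S(t)\le\delta_n^{t-1}\ \text{ if } n\ge a_t. \tag{3.2}$$

For all $s,t\ge2$ we have $a_s\wedge\ell_s\le a_t\vee\ell_t$. Indeed, $\ell_s\le\ell_t$ if $s\le t$, and $a_s\le a_t$ if $s\ge t$. Since also $a_t\ge0$, the number
$$n=0\vee\sup_{s\ge2}\,(a_s\wedge\ell_s)$$
lies between $a_t\wedge\ell_t$ and $a_t\vee\ell_t$ for every $t\ge2$.

This number is finite. Because $\mathbb P(\tau>H)>0$, some $t\ge2$ has $f(t)>0$ and $S(t)<1$, and for that $t$ both $a_t$ and $\ell_t$ are finite.

For this $n$, (3.1) and (3.2) give $(S(t)-\delta_n^{t-1})D_n(t)\ge0$ for every $t\ge2$. For $t=1$ the product is zero. Therefore
$$\sum_{t\ge1}S(t)D_n(t)\ge\sum_{t\ge1}\delta_n^{t-1}D_n(t). \tag{3.3}$$
Both series converge absolutely, since $\tau$ and $B_u$ are integrable.

**Step 3: evaluating the two sides.** By Lemma 2.1,
$$u\sum_tS(t)D_n(t)=bu\,\mathbb E(\tau\wedge H)+bnu\,\mathbb P(\tau\le H)-\varphi_H(u).$$
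On the geometric side,
$$\sum_t\delta_n^{t-1}\big[\mathbb P(\tau\ge t)+nf(t)\big]=(n+1)(1-\mathbb E\delta_n^\tau)+(n+1)\mathbb E\delta_n^\tau=n+1.$$
Using (2.2) and $b\ge1$, we obtain
$$u\sum_t\delta_n^{t-1}D_n(t)=bu(n+1)-\varphi_{G_n}(u)\ge bnu-\psi(nu).$$
Substituting into (3.3) yields
$$\varphi_H(u)-bu\,\mathbb E(\tau\wedge H)\le\psi(nu)-b\,\mathbb P(\tau>H)\,nu\le\Psi\big(b\,\mathbb P(\tau>H)\big).\qquad∎$$

### 3.2 The choice of quantiles

*Proof of Theorem 1.1, part 1.* Consider the stock-based algorithm with quantiles $q_1\ge\dots\ge q_k$, and put $q_0=1$ and $q_{k+1}=0$. Its selection times on the infinite sequence are
$$\tau_0=0,\qquad\tau_l=\inf\{t>\tau_{l-1}:U_t\le q_l\},$$
with $\inf\emptyset=\infty$. Let $p_l=\mathbb P(\tau_l\le H)$ and $z_l=\mathbb E(\tau_l\wedge H)$, so that $p_0=1$ and $z_0=0$. Define the *slacks*
$$\sigma_i=\beta_k\sum_{l=i+1}^kp_l-\Psi\big(\beta_k(1-p_i)\big),\qquad 0\le i\le k.$$

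**Step 1: each slack controls one gap.** The event $\{\tau_{l-1}<t\le\tau_l\wedge H\}$ is independent of $U_t$, and its probabilities sum over $t$ to $z_l-z_{l-1}$. Hence
$$p_l=q_l(z_l-z_{l-1}),\qquad A(u)=\sum_{l=1}^k(u\wedge q_l)(z_l-z_{l-1}).$$
If $q_{i+1}<u\le q_i$, this gives $A(u)=uz_i+\sum_{l>i}p_l$. In this case $q_1,\dots,q_i\ge u$, so Lemma 3.1 applies to $\tau_i$ with $b=\beta_k$. It follows that
$$\beta_kA(u)-\varphi_H(u)\ge\sigma_i\qquad\text{whenever }q_{i+1}<u\le q_i. \tag{3.4}$$

**Step 2: some slack is always nonnegative.** Suppose that $\sigma_i<0$ for all $i$. We show by induction on $j=0,\dots,k$ that
$$\beta_k\sum_{l>k-j}p_l\ge ky_j. \tag{3.5}$$
For $j=0$ both sides vanish. Assume (3.5) for some $j<k$, and let $i=k-j$. From $\sigma_i<0$ and Lemma 2.2,
$$\Psi\big(\beta_k(1-p_i)\big)>ky_j\ge\Psi\big(1-g_k(y_j)\big).$$
Since $\Psi$ is nonincreasing, $\beta_k(1-p_i)<1-g_k(y_j)$. By (2.3), this says that $\beta_kp_i>k(y_{j+1}-y_j)$. Adding this to (3.5) completes the induction.

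For $j=k$, (3.5) reads $\beta_k\sum_{l\ge1}p_l\ge k=\Psi(0)$, which contradicts $\sigma_0<0$. Thus $\max_i\sigma_i\ge0$ for every choice of quantiles.

**Step 3: the fixed point.** Parametrise the quantiles by the gaps $d_i=q_i-q_{i+1}$, $0\le i\le k$. The vector $d$ ranges over the probability simplex.

Each $\mathbb P(\tau_l\le h)$ is a polynomial in the quantiles. By dominated convergence, $p_l=\sum_h\mathbb P(H=h)\mathbb P(\tau_l\le h)$ is continuous on the closed simplex, and hence so are the slacks. Let $\bar\sigma=\sum_id_i\sigma_i$. The map
$$d\longmapsto\left(\frac{d_i+(\sigma_i-\bar\sigma)^+}{1+\sum_l(\sigma_l-\bar\sigma)^+}\right)_{0\le i\le k}$$
sends the simplex continuously into itself. By Brouwer's theorem it has a fixed point, at which
$$d_i\sum_l(\sigma_l-\bar\sigma)^+=(\sigma_i-\bar\sigma)^+\qquad\text{for all }i.$$
Some index has $d_i>0$ and $\sigma_i\le\bar\sigma$, so the sum on the left is zero. Thus no slack exceeds the average $\bar\sigma$. Consequently, every $i$ with $d_i>0$ has $\sigma_i=\max_l\sigma_l$, which is nonnegative by Step 2.

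Every $u\in(0,1]$ lies in an interval $(q_{i+1},q_i]$ with $d_i>0$. By (3.4), $\beta_kA\ge\varphi_H$ on $(0,1]$, and Lemma 2.1 concludes the proof. The value distribution played no part in the choice of $d$. ∎

## 4 Hardness results

### 4.1 The hard geometric instance

*Proof of Theorem 1.1, part 2.* For $1\le j<k$, let $s_j=y_j^{1/(k+1)}\in(0,1)$ and $v_j=s_j/(1-s_j)$. The $v_j$ are increasing. Define
$$\Delta_1=1,\qquad\Delta_{j+1}=s_j\Delta_j,\qquad V_j=\Delta_1+\dots+\Delta_j,\qquad V_0=0.$$
Take the horizon $G_n$, and let the value distribution be given by
$$n\,\mathbb P(X>x)=\begin{cases}n,&0\le x<\Delta_k,\\ v_j,&\Delta_{j+1}\le x<\Delta_j\quad(1\le j<k),\\ 1/n,&1\le x<1+n,\\ 0,&x\ge1+n.\end{cases}$$
For large $n$ this is a valid distribution. Since $v_j(\Delta_j-\Delta_{j+1})=\Delta_{j+1}$, we have
$$n\,\mathbb E(X-\Delta_j)^+=V_j\qquad(1\le j\le k). \tag{4.1}$$

**The gambler.** Fix any algorithm, and let $J_t$ be the number of selections left before step $t$. On $\{J_t=j\}$ with $j\ge1$,
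$$\chi_tX_t+V_{J_{t+1}}-V_{J_t}=\chi_t(X_t-\Delta_j)\le(X_t-\Delta_j)^+.$$
On $\{J_t=0\}$ the left-hand side vanishes. As $X_t$ is independent of $J_t$, (4.1) gives
$$\mathbb E(\chi_tX_t)\le\delta_n^{-1}\,\mathbb EV_{J_t}-\mathbb EV_{J_{t+1}}.$$
Multiply by $\delta_n^{t-1}$ and sum over $t$. The sum telescopes, so by (2.1) the expected reward is at most $(1+1/n)V_k$.

**The prophet.** By Lemma 2.1,
$$\frac{\mathbb EM_{G_n}^{(k)}}{1+1/n}=\psi(n)\Delta_k+\sum_{j=1}^{k-1}\psi(v_j)(\Delta_j-\Delta_{j+1})+n\psi(1/n).$$
The $j$-th summand equals $\Delta_{j+1}(1-s_j^k)=\Delta_{j+1}-\Delta_jy_j$. As $n\to\infty$, we have $\psi(n)\to k$ and $n\psi(1/n)\to1$. Hence, with $W=\sum_{j=1}^{k-1}\Delta_jy_j$,
$$\mathbb EM_{G_n}^{(k)}\longrightarrow V_k+k\Delta_k-W.$$
Now multiply (1.2) by $k\Delta_{j+1}$ and sum over $0\le j<k$. Using $y_0=0$, $y_k=1$, and $\Delta_{j+1}y_j^{k/(k+1)}=\Delta_jy_j$ for $1\le j<k$, we get
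$$kW+k\Delta_k=(k+1)W+(\beta_k-1)V_k.$$
So the prophet's expected reward tends to $\beta_kV_k$, while the bound on the gambler's tends to $V_k$. ∎

### 4.2 Hardness of the $\mathcal G$ class

Let $N\ge2$ be an integer and $n=N/\log4$. Let $Y$ be uniform on $(0,1)$ and put $G=\lceil-n\log Y\rceil$. Then $G$ is geometric and $\mathbb P(G>N)=1/4$. The hard horizon is
$$H=\begin{cases}G,&G\le N,\\ N+\lfloor n\rfloor,&G>N.\end{cases} \tag{4.2}$$

*Idea of the proof of Theorem 1.4.* The mean residual life of $H$ is nonincreasing, so $H$ is NBUE. We bound the gambler by charging one unit for each selection and optimising each step separately. For a suitable value distribution, this shows that for large $k$ the ratio is essentially at most $1/b$, provided that $b\ge4/3$ and
$$\int_0^{1/4}\frac{dy}{b-1+y(1+\log4)}+\int_{1/4}^1\frac{dy}{b-1+y(1-\log y)}>1.$$
This is the integral in (1.1) with a smaller denominator on $(0,1/4)$, and the inequality holds for $b=1.37$. The full proof is in Appendix B.

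## 5 Single-threshold algorithms

*Idea of the proof of Theorem 1.3.* The guarantee follows the argument of [1] for $k=1$. The prophet is bounded by the *ex-ante* relaxation, and the gambler's reward is concave in the horizon, so the geometric horizon of the same mean is the worst case. A two-point value distribution gives the matching upper bound. Finally, replacing $g_k(y)$ by the smaller function $y$ in (2.3) turns $\beta_k$ into exactly $1/c_k$, which gives the strict inequality. The full proof is in Appendix C.

## 6 Conclusion

For horizons with increasing hazard rate, geometric horizons remain the worst case for every number of selections. The tight ratio $1/\beta_k$ starts at $1/2$ and tends to Kertz's constant, and it is achieved by prices that depend only on the remaining stock. Single thresholds achieve it only for $k=1$, and for large $k$ it does not extend to the $\mathcal G$ class.

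Several questions remain open. We do not know the smallest $k$ for which the $\mathcal G$ class is strictly harder than the IHR class, or the tight ratio on $\mathcal G$ for any $k\ge2$. On the NBUE class, Theorems 1.3 and 1.4 place the tight ratio for large $k$ between $1-1/e-o(1)$ and $0.73$. Finally, our quantiles come from a fixed-point theorem, and we have not given an efficient way to compute them.

# Supplementary materials

## A Proofs omitted from Sections 1 and 2

### A.1 The inclusions between the classes

The number $\overline F(h)^{1/h}$ is the geometric mean of $1-\mathbb P(H=t\mid H\ge t)$ over $t\le h$, as long as these are defined, and is zero afterwards. So IHR implies IHRA.

If $H$ is IHRA and $h,j\ge1$, then $\overline F(h)\ge\overline F(h+j)^{h/(h+j)}$, and likewise with $h$ and $j$ exchanged. Hence $\overline F(h+j)\le\overline F(h)\overline F(j)$, which also holds when $h$ or $j$ is zero. Summing over $j\ge0$ shows that $H$ is NBUE.

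If $H$ is NBUE, then
$$\mathbb E(H-h-1)^+=\mathbb E(H-h)^+-\overline F(h)\le(1-1/\mu)\,\mathbb E(H-h)^+.$$
So $\mathbb E(H-h)^+\le\mu(1-1/\mu)^h=\mathbb E(G_{\mu-1}-h)^+$ for all $h\ge0$. As the means agree, it follows that
$$\mathbb E\phi(H)\le\mathbb E\phi(G_{\mu-1})\qquad\text{for every convex }\phi. \tag{A.1}$$
Taking $\phi(h)=t^h$ gives $H\in\mathcal G$.

### A.2 Proof of Theorem 1.2

Let $g(y)=y(1-\log y)$. Write $y=e^{-s}$ and $x=s/(k+1)$. Then $g_k(y)-g(y)=(k+1)e^{-s}(e^x-1-x)$. Since $0\le e^x-1-x\le x^2e^x/2$ and $x\le s/2$,
$$0\le g_k(y)-g(y)\le\frac{s^2e^{-s/2}}{2(k+1)}\le\frac2k.$$

Put $\alpha_k=\beta_k-1\in(0,1]$ and $\alpha=\beta-1>1/3$, and let $L(a)=\int_0^1dy/(a+g(y))$. The function $L$ is strictly decreasing, $L(\alpha)=1$, and $L'\le-1/4$ on $(0,1]$.

By (2.3) and the monotonicity of $g_k$,
$$\frac1k\ge\int_{y_j}^{y_{j+1}}\frac{dy}{\alpha_k+g_k(y)}\ge\frac1k\cdot\frac{\alpha_k+g_k(y_j)}{\alpha_k+g_k(y_{j+1})}\ge\frac1k\left(1-\frac{g_k(y_{j+1})-g_k(y_j)}{\alpha_k}\right).$$
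Summing the first inequality over $j$ gives $L(\alpha_k+2/k)\le1$, so $\alpha_k\ge\alpha-2/k$. Summing the others gives $L(\alpha_k)\ge1-1/(k\alpha_k)$. If $\alpha_k>\alpha$, it follows that
$$\frac{\alpha_k-\alpha}4\le L(\alpha)-L(\alpha_k)\le\frac3k.$$
In either case $|\beta_k-\beta|\le12/k$. ∎

## B Proofs omitted from Section 4

### B.1 Proof of Theorem 1.4

Fix $k\ge10^6$, and let $H$ be as in (4.2). We will let $N\to\infty$.

**Step 1: the horizon.** The mean of $G$ is $\kappa=1/(1-e^{-1/n})\ge n$. By the lack of memory of $G$,
$$\mathbb E(H-h\mid H>h)=\kappa-e^{-(N-h)/n}(\kappa-\lfloor n\rfloor)\qquad(0\le h\le N).$$
For $N\le h<N+\lfloor n\rfloor$, this conditional expectation equals $N+\lfloor n\rfloor-h$. It is therefore nonincreasing in $h$, and $H$ is NBUE.

Define the nonincreasing function
$$\theta(y)=\begin{cases}1+\log4,&0<y<1/4,\\ -\log y,&1/4\le y<1,\end{cases}$$
and let $T=\theta(Y)$ and $K(s)=\mathbb P(T>s)$. Then $K(s)=e^{-s}$ for $0\le s\le\log4$. We have $H/n\to T$ pointwise as $N\to\infty$. Also $H\le\lceil nT\rceil$, so
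$$S(t)\le K\Big(\frac{t-1}n\Big). \tag{B.1}$$

**Step 2: a numerical bound.** Put $b=1.37$ and $w(y)=b-1+\int_0^y\theta$. Explicitly,
$$w(y)=\begin{cases}0.37+(1+\log4)\,y,&y\le1/4,\\ 0.37+y(1-\log y),&y\ge1/4.\end{cases}$$
The function $w$ is concave and increases from $b-1$ to $b$. On the first piece,
$$\int_0^{1/4}\frac{dy}{w(y)}=\frac1{1+\log4}\log\Big(1+\frac{1+\log4}{1.48}\Big)>0.402.$$
Since $1/w$ is convex, the midpoint rule gives a lower bound on the second piece:
$$\int_{1/4}^1\frac{dy}{w(y)}\ge\frac14\left(\frac1{w(3/8)}+\frac1{w(5/8)}+\frac1{w(7/8)}\right)>\frac{0.8986+0.7759+0.7342}4>0.602.$$
Hence
$$I:=\int_0^1\frac{dy}{w(y)}>1.004. \tag{B.2}$$

**Step 3: the values.** For $x>0$ define
$$r(x)=\frac b{w(K(1/x))},\qquad R(x)=\int_0^xr.$$
The function $r$ is nonincreasing, with values in $[1,b/(b-1)]\subset[1,4]$. Let $X_t=r(nU_t/k)$, and put
$$\Pi=\mathbb E\,[\,T\,R(1/T)\,]\in[1,4],\qquad \Lambda(s)=\sup_{x\ge0}\,[K(s)R(x)-x]\quad(s>0).$$
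The function $\Lambda$ is nonnegative and nonincreasing. We claim that
$$\int_0^\infty\Lambda(s)\,ds=\frac\Pi b-I. \tag{B.3}$$

Let $s(y)=\log(b/w(y))$. As $y$ runs from $0$ to $1$, it decreases from $s_0=\log(b/(b-1))<\log4$ to $0$. Thus $K(s(y))=w(y)/b$, and $|s'(y)|=\theta(y)/w(y)$ for $y\ne1/4$. For $s\ge s_0$ we have $K(s)\,r\le1$, so $\Lambda(s)=0$.

Fix $y\in(0,1)$. Since $\theta$ is nonincreasing, $K(1/x)\le y$ for $x<1/\theta(y)$, and $K(1/x)\ge y$ for $x>1/\theta(y)$. So $K(s(y))\,r(x)-1$ is nonnegative in the first range and nonpositive in the second. The supremum defining $\Lambda(s(y))$ is therefore attained at $x=1/\theta(y)$. Changing variables,
$$\int_0^\infty\Lambda(s)\,ds=\int_0^1\left[\frac{w(y)}bR\Big(\frac1{\theta(y)}\Big)-\frac1{\theta(y)}\right]\frac{\theta(y)}{w(y)}\,dy=\frac\Pi b-I.$$
This proves (B.3).

**Step 4: the gambler.** Fix any algorithm and let $\pi_t=\mathbb E\chi_t$, so that $\sum_t\pi_t\le k$. Since $r$ is nonincreasing,
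$$\mathbb E(\chi_tX_t)\le\int_0^{\pi_t}r(nu/k)\,du=\frac knR\Big(\frac{n\pi_t}k\Big).$$
The first value contributes at most $4$. By (2.1), (B.1) and the definition of $\Lambda$, the expected reward is at most
$$4+\sum_{t\ge2}\left[\pi_t+\frac kn\Lambda\Big(\frac{t-1}n\Big)\right]\le4+k+k\int_0^\infty\Lambda(s)\,ds\le k\Big(\frac\Pi b-0.004\Big)+4, \tag{B.4}$$
where the last inequality uses (B.2) and (B.3).

**Step 5: the prophet.** For a deterministic horizon $h$ and every $u\in[0,1]$,
$$\varphi_h(u)\ge(1-k^{-1/2})\,(k\wedge hu). \tag{B.5}$$
If $h\le k$, this holds because $\varphi_h(u)=hu$. If $h>k$, a binomial variable with parameters $h$ and $k/h$ has mean $k$ and variance at most $k$, so $\varphi_h(k/h)\ge k-\sqrt k$. The bound extends to larger $u$ because $\varphi_h$ is nondecreasing. It extends to smaller $u$ because $\varphi_h(u)/u=\mathbb E(B_u\wedge h)$ is nonincreasing.

Moreover,
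$$\int_0^\infty\big(k\wedge h\,\mathbb P(X>x)\big)\,dx=h\int_0^{1\wedge(k/h)}r(nu/k)\,du=\frac{kh}nR\Big(\frac nk\wedge\frac nh\Big).$$
Condition on $H$, and apply Lemma 2.1, (B.5) and Fatou's lemma. Since $H/n\to T$,
$$\liminf_{N\to\infty}\mathbb EM_H^{(k)}\ge(1-k^{-1/2})\,k\,\Pi.$$

Combine this with (B.4), $\Pi\le4$ and $k\ge10^6$. As $N\to\infty$, the upper limit of the optimal gambler-to-prophet ratio is at most
$$\frac{1/b-(0.004-4/k)/\Pi}{1-k^{-1/2}}\le\frac{1/1.37-0.0009}{0.999}<0.73.$$
Any sufficiently large $N$ gives the required instance. ∎

## C Proofs omitted from Section 5

### C.1 Proof of Theorem 1.3

**The guarantee.** Let $H$ be NBUE and $q=1\wedge(k/\mu)$. The single-threshold algorithm with quantile $q$ has
$$A(u)=(u\wedge q)\,\mathbb E(B_q\wedge H).$$
For $u\le1$ we also have $\varphi_H(u)\le k\wedge\mu u=\mu\,(u\wedge q)$. The function $h\mapsto\mathbb E(B_q\wedge h)$ is concave. By (A.1) and (2.2), with $v=(\mu-1)q\le k$,
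$$\frac{A(u)}{\varphi_H(u)}\ge\frac{\mathbb E(B_q\wedge G_{\mu-1})}\mu=1-\Big(\frac v{1+v}\Big)^k\ge c_k.$$
Lemma 2.1 gives the guarantee.

**The upper bound.** Let $P(x)=1+x+\dots+x^{k-1}$. For $z>0$ define
$$m(z)=\frac1{\psi(1/z)}=z+\frac1{P(1+z)}.$$
For $x\ge1$ we have $xP''\le(k-1)P'$, by comparing coefficients. We also have $(k-1)P\le2xP'$, by pairing the terms of degrees $j$ and $k-1-j$. Hence $PP''\le2(P')^2$, so $m$ is convex.

Let $e_0+e_1z$ be the tangent to $m$ at $z=1/k$. Then $e_1>0$ because $\psi'>0$. Also $e_0=1/P+P'/(kP^2)>0$, where $P$ and $P'$ are evaluated at $1+1/k$.

Take the horizon $G_n$ with $n\ge1$, and the values $X_t=e_0+e_1n\,\mathbf 1_{\{U_t\le n^{-2}\}}$. Any single quantile $q>0$ earns
$$\varphi_{G_n}(q)\,\mathbb E(X_1\mid U_1\le q)\le\Big(1+\frac1n\Big)\psi(nq)\Big(e_0+\frac{e_1}{nq}\Big)\le1+\frac1n,$$
since the tangent lies below $m$. The same bound holds for a randomly drawn quantile. By Lemma 2.1, the prophet earns
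$$\Big(1+\frac1n\Big)\big[e_0\psi(n)+e_1n\psi(1/n)\big]\longrightarrow ke_0+e_1=k\,m(1/k)=\frac k{\psi(k)}=\frac1{c_k}.$$
So no constant larger than $c_k$ can be guaranteed.

**The strict inequality.** We have $g_k(y)\ge y$ on $[0,1]$, with strict inequality on $(0,1)$. By (2.3),
$$y_{j+1}+\beta_k-1\ge\Big(1+\frac1k\Big)(y_j+\beta_k-1),$$
and the inequality is strict for $1\le j<k$. For $k\ge2$, iterating from $y_0=0$ to $y_k=1$ gives $\beta_k>(1+1/k)^k(\beta_k-1)$. This is equivalent to $1/\beta_k>c_k$. ∎
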